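# The Price of a Finite Reward Set in Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit problems with $K$ arms whose reward distributions are known to lie in a convex set. When rewards take finitely many values, the DUSA policy of Van Parys and Golrezaei (2020) comes arbitrarily close to the Graves–Lai regret $C(P)\log T$. Its authors ask when it can be extended to infinite reward sets. We determine how far one can get by reducing each reward to one of $m$ levels, with a discretization that may be redesigned in every round. The worst-case price is a factor
$$\frac{1}{1-m^{-1/(K-1)}}$$
in the regret constant. We construct a structure with $K-1$ linear constraints on which every uniformly good policy essentially pays this factor, for all $m$ at once. We also give a policy that essentially pays no more on any convex structure, once $m$ exceeds a polylogarithmic threshold. Staying within a factor $1+\epsilon$ of the optimal regret therefore requires $(1+1/\epsilon)^{K-1}$ levels, and the base of this exponential is sharp. The upper bound rests on a sharp reverse data processing inequality for several information distances at once.

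## 1. Introduction

In a bandit problem, the decision-maker must try arms that look inferior in order to rule out that they are best. Prior knowledge linking the arms makes this cheaper, because the rewards of one arm then say something about the others. Van Parys and Golrezaei (2020) model such knowledge as a convex set $\mathcal P$ of reward distributions. Their constraints may involve entire distributions, and not only means. Their policy, DUSA, exploits any such set through a dual form of the regret lower bound of Graves and Lai (1997).

The dual program has variables indexed by the reward values, so DUSA needs a finite reward set. The authors regard this restriction as technical and close their paper by asking when it can be lifted. The direct route is to discretize the rewards. For unstructured bandits, a few bits per reward are known to preserve the usual regret bounds. *We ask how many reward levels are needed to preserve the value of convex structural information, and how much regret is added when fewer are used.*

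**An exponential lower bound.** We consider all policies that see each reward through one of $m$ levels. The discretization may be randomized, may depend on the arm, and may be adapted to past observations. We construct a polyhedral structure on which every uniformly good policy of this kind inflates the optimal regret constant by nearly $1/(1-m^{-1/(K-1)})$. The instance meets all assumptions made for DUSA. In particular, coming within a factor two of the optimum takes $2^{K-1}$ levels. Hence no discretization can give DUSA both a program of polynomial size and a constant-factor guarantee for all convex structures.

**Divergence bandits.** The obstruction also arises in the divergence bandits introduced by Van Parys and Golrezaei. With the total variation distance, the price can be of order at least $\sqrt K/\log m$.

**A matching upper bound.** If $k\le K-1$ arms are deceitful, meaning that the structure does not rule them out, the price is at most $(1+\epsilon)/(1-m^{-1/k})$. This holds for every convex structure once $m$ is polylogarithmic in the parameters of the instance. Without convexity, it fails already for three arms and $k=1$.

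**A reverse data processing inequality.** The main step is to show that one partition into $m$ cells can retain essentially a fraction $1-m^{-1/k}$ of any weighted sum of $k$ information distances from a common distribution. This fraction is best possible.

## 2. Related Work

Policies that approach the Graves–Lai bound for general structures are given by Combes et al. (2017), Degenne et al. (2020), Van Parys and Golrezaei (2020), Dong and Ma (2023), and Wagenmaker and Foster (2023). Several of them allow continuous rewards under parametric or regularity conditions. All observe rewards exactly. Our lower bound program is written in the dual form used by Degenne et al. Our policy follows the estimate, test and commit scheme of Lattimore and Szepesvári (2017) and Dong and Ma, and it accumulates evidence by multiplying e-values as in Grünwald et al. (2024).

A second line of work studies bandits with few bits of feedback. Vial et al. (2020) show that one bit suffices for upper confidence bound policies. Hanna et al. (2022) preserve sub-Gaussian regret bounds, including those for linear bandits, up to a small factor with about three bits per reward. Lau et al. (2026) treat linear bandits with one bit per batch. As in Hanna et al., our rewards are encoded one at a time. The difference is that our structure concerns distributions, and the number of bits must then grow linearly in $K$.

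Closest to our inequality is the work of Bhatt et al. (2021) and Pensia et al. (2022); see also Kazemi et al. (2025). For two hypotheses, they show that logarithmically many levels are necessary and sufficient to retain a constant fraction of the mutual information or Hellinger distance. For $k+1$ hypotheses and mutual information $\beta$, Bhatt et al. retain a fraction $t$ with roughly $(\log(k/\beta))^{tk}$ levels, and have no matching converse for $t>1/k$. Kartowsky and Tal (2019) obtain the sharp order $m^{-2/k}$ for the additive loss in mutual information. We treat the weighted sums of information distances that arise in the Graves–Lai program. For these we obtain the sharp multiplicative constant, and we pay for the logarithmic range only once.

We borrow two devices from Bhatt et al.: splitting into geometric scales, and keeping only the largest terms. Hiding information in independent coordinates is a standard way to prove communication lower bounds (Barnes et al. 2020, Bhatt et al. 2021, Pensia et al. 2022). Our entropy estimate is an instance of Shannon's lower bound in rate-distortion theory. Its extremal case is the exponential source with one-sided error studied by Verdú (1996).

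## 3. Structured Bandit Problems with Finitely Many Levels

**Setup.** Let $X$ be a set of $K\ge2$ arms, and let the reward set $\mathfrak R\subseteq[0,1]$ be compact, finite or not. An instance $P=(P(x))_{x\in X}$ assigns to each arm a distribution on $\mathfrak R$ with mean $\mu(x,P)$. Rewards are independent across pulls. The decision-maker knows that $P\in\mathcal P$, where $\mathcal P$ is convex and weakly closed, and hence compact. We write $I(\cdot,\cdot)$ for the information distance (relative entropy). Logarithms are natural, and $0\cdot\infty=0$.

**Regret.** Let $\mu^\star(P)=\max_x\mu(x,P)$ and $\Delta(x,P)=\mu^\star(P)-\mu(x,P)$. A policy that pulls $x_t$ in round $t$ has regret
$$\mathrm{Reg}(T,P)=\mathbb E_P\sum_{t\le T}\Delta(x_t,P).$$
It is *uniformly good* if $\mathrm{Reg}(T,P)=o(T^a)$ for all $a>0$ and $P\in\mathcal P$.

**Deceitful arms.** Suppose that $P$ has a unique optimal arm $x^\star$. For $j\ne x^\star$, define
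$$\mathrm{Deceit}(j,P)=\{Q\in\mathcal P:\ Q(x^\star)=P(x^\star),\ \mu(j,Q)>\mu^\star(P)\},$$
$$\mu_{\max}(j,P)=\max\{\mu(j,Q):\ Q\in\mathcal P,\ Q(x^\star)=P(x^\star)\}.$$
Arm $j$ is *deceitful* if $\mathrm{Deceit}(j,P)\neq\emptyset$. Let $X_d$ be the set of deceitful arms, and put
$$k=|X_d|,\qquad \Delta=\min_{x\ne x^\star}\Delta(x,P),\qquad \gamma=\min_{j\in X_d}\big(\mu_{\max}(j,P)-\mu^\star(P)\big).$$
The Graves–Lai constant is
$$C(P)=\inf_{\eta\ge0}\Big\{\sum_{x\ne x^\star}\eta(x)\Delta(x,P):\ \sum_{x\ne x^\star}\eta(x)I(P(x),Q(x))\ge1\ \ \forall j\in X_d,\ Q\in\mathrm{Deceit}(j,P)\Big\}.\tag{1}$$

**Definition 1 (Regular Instances).** An instance $P\in\mathcal P$ is *regular* if its optimal arm is unique and $\mu_{\max}(j,P)\ne\mu^\star(P)$ for every suboptimal arm $j$.

These are the first two conditions in Assumption 1 of Van Parys and Golrezaei. Their third condition, that $P$ is an interior point, is not needed for our upper bounds.

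**Definition 2 ($m$-Level Policies).** Let $m\ge2$. An *$m$-level quantizer* is a Markov kernel $q$ from $\mathfrak R$ to $\{1,\dots,m\}$. We write $qM$ for the distribution of its output when its input has distribution $M$. In every round, an *$m$-level policy* chooses an arm and an $m$-level quantizer, measurably in its past observations and its own randomness. It observes only the output of that quantizer on the reward.

Running DUSA on rewards rounded to $m$ values gives an $m$-level policy, however the rounding is chosen or updated. One quantizer that we use often is the *coin*, which reports level 1 with probability equal to the reward and level 2 otherwise.

## 4. Regret Lower Bound

Choose one deceitful distribution $Q_j$ and one weight $w_j\ge0$ for each deceitful arm. Suppose that no pull yields more weighted information against the $Q_j$ than it costs in regret. Since about $\log T$ units of information are needed against each $Q_j$, the regret is then at least about $\sum_jw_j\log T$. The best such bound is
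$$\begin{aligned}C_m(P)=\sup\ &\sum_{j\in X_d}w_j\\ \text{s.t. }&w_j\ge0,\quad Q_j\in\mathrm{Deceit}(j,P)&&\forall j\in X_d,\\ &\sum_{j\in X_d}w_j\,I(qP(x),qQ_j(x))\le\Delta(x,P)&&\forall x\ne x^\star,\ \forall\ m\text{-level quantizers }q.\end{aligned}\tag{2}$$
If $k=0$, both $C(P)$ and $C_m(P)$ vanish.

**Proposition 1 (Regret Lower Bound with $m$ Levels).** *Every uniformly good $m$-level policy satisfies $\liminf_{T\to\infty}\mathrm{Reg}(T,P)/\log T\ge C_m(P)$ at every regular $P$.*

Section 6 shows that this bound is attained. The price of using $m$ levels is therefore $C_m(P)/C(P)$. Our first main result bounds it from below.

**Theorem 1 (Lower Bound on the Price).** *For every $K\ge2$ and $\epsilon\in(0,1)$, there are a finite reward set, a structure $\mathcal P$ defined by $K-1$ linear inequalities, and a regular instance $P$ in its interior, such that $C(P)>0$ and*
$$C_m(P)\ \ge\ \frac{1-\epsilon}{1-m^{-1/(K-1)}}\;C(P)\qquad\text{for all }m\ge2.$$
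*The instance has $\Delta\ge2/5$ and $\log\log(4/\gamma)=O(\log(K/\epsilon))$. The same bounds hold for a structure defined by $K-1$ linear inequalities on $\mathfrak R=[0,1]$.*

All results of this section are proved in Appendix A.

### 4.1. The Hard Instance

In our construction, one arm carries information about all deceitful arms, with one digit of its reward for each. Fix $n\ge30$, and consider the rewards $r=\sum_{j=1}^kr_jn^{-j}$ with digits $r_j\in\{0,\dots,n-1\}$. Let $U$ be the uniform distribution on these rewards. Let $U_j$ be obtained from $U$ by replacing digit $j$ with the largest of $n$ independent uniform digits.

**Lemma 1 (Information in the Digits).** *We have $I(U,U_j)\ge n-2-2\log n$ for every $j$. For every $m$-level quantizer $q$,*
$$\frac1k\sum_{j=1}^kI(qU,qU_j)\le(1-m^{-1/k})\,n+1 .$$

The log-likelihood ratios here are essentially independent exponential variables. This is the source of the exponent $1/k$. Gaussian log-likelihood ratios would lead to the weaker exponent $2/k$.

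### 4.2. Divergence Bandits

For a metric $d$ on the arms, the total variation divergence bandit is
$$\mathcal P=\{Q:\ \mathrm{TV}(Q(x),Q(x'))\le d(x,x')\ \ \forall x,x'\in X\}.$$

**Proposition 2 (Divergence Bandits).** *There is an absolute constant $c>0$ with the following property. For infinitely many $K$, some total variation divergence bandit with $K$ arms and a finite reward set has a regular interior instance $P$ with $C(P)>0$ and*
$$C_m(P)\ge \frac{c\sqrt K}{\log m}\,C(P)\qquad\text{for all }m\ge2.$$

## 5. High-Level Ideas of the Upper Bound

### 5.1. Why Convexity Matters

Program (2) involves only one distribution per deceitful arm. Nothing is lost by this, because each set $\mathrm{Deceit}(j,P)$ is convex and $I$ is convex in its second argument. A quantizer thus has to serve only $k$ likelihood ratios, however rich the structure is. Without convexity there is no such bound.

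**Proposition 3 (Nonconvex Structures).** *For every $A>0$ there is $\gamma_0>0$ with the following property. For every $m$, there are a finite set $\mathcal P$ of three-armed instances and a regular $P\in\mathcal P$ with $k=1$, $\Delta\ge2/5$ and $\gamma=\gamma_0$, such that every uniformly good $m$-level policy has $\liminf_T\mathrm{Reg}(T,P)/\log T\ge A\,C(P)>0$.*

The proof is in Appendix A.5.

### 5.2. A Reverse Data Processing Inequality

Let $\varphi(v)=v-1-\log v$. For weights $w_j>0$ and vectors $L,y\in(0,\infty)^k$, put
$$D(L,y)=\sum_{j=1}^kw_j\,\varphi(L_j/y_j).$$
This is a weighted Itakura–Saito distance, one of the Bregman distortions studied by Banerjee et al. (2005). It bounds the information lost when a vector $L$ of likelihood ratios is replaced by $y$. Reporting nothing corresponds to $y=\mathbf 1$. The next lemma says that about $\rho^{-k}$ random points reduce this loss by a factor $\rho$, whatever the weights.

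**Lemma 2 (Covering Likelihood Ratios).** *Let $s>0$ and $\rho,\delta\in(0,1)$. There is a probability measure $\nu$ on $(0,\infty)^k$ such that, for every $L$ with $D(L,\mathbf 1)\le s$,*
$$\nu\{y:\ D(L,y)\le\rho\,D(L,\mathbf 1)+\delta s\}\ \ge\ \rho^k\exp\Big(-\frac{67\sqrt k}{\delta^2(1-\rho)}\Big).$$

The usual volume argument loses a factor exponential in $k$, which would destroy the sharp constant. We instead build $\nu$ from beta distributions and use an exact change of measure to gamma distributions. Applying the lemma on each dyadic scale gives the following inequality.

**Theorem 2 (Reverse Data Processing).** *For every $\epsilon\in(0,1)$ there is $c_0(\epsilon)>0$ with the following property. Let $\Lambda\ge1$, $\tau\in(0,1]$ and $w_1,\dots,w_k\ge0$. Let $M,M_1,\dots,M_k$ be probability measures with $M_j\ge e^{-\Lambda}M$ for all $j$. If $m\ge(\log(8\Lambda/\tau))^{c_0(\epsilon)}$, then some deterministic $m$-level quantizer $q$ satisfies*
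$$\sum_jw_jI(qM,qM_j)\ \ge\ (1-\epsilon)(1-m^{-1/k})\sum_jw_jI(M,M_j)-\tau\sum_jw_j .$$

By Lemma 1, the fraction $1-m^{-1/k}$ cannot be improved. Some condition on $m$ is needed even for $k=1$, because no fixed number of levels retains a fixed fraction of every information distance (Bhatt et al. 2021, Proposition 5).

### 5.3. The Price for Convex Structures

Convexity also supplies the bound on likelihood ratios that Theorem 2 requires, since we may mix a little of $P$ into a deceitful distribution. The threshold on $m$ then depends on the instance only through
$$h(P)=\log\frac{8K\log(4/\gamma)}{\Delta}.$$

**Theorem 3 (Upper Bound on the Price).** *For every $\epsilon\in(0,1)$ there is $c(\epsilon)>0$ such that, for every convex structure, every regular $P$ with $k\ge1$ deceitful arms, and every $m\ge h(P)^{c(\epsilon)}$,*
$$C_m(P)\ \le\ \frac{1+\epsilon}{1-m^{-1/k}}\;C(P).$$

The instance of Theorem 1 has $h(P)=O(\log(K/\epsilon))$. For fixed $\epsilon$, the two theorems therefore match up to factors $1\pm\epsilon$ as soon as $m$ is polylogarithmic in $K$. Lemma 2 and Theorems 2 and 3 are proved in Appendix B.

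## 6. An Optimal $m$-Level Policy

It remains to attain $C_m(P)$ without knowing $P$ or the right quantizers. Fix a countable set $\mathcal Q$ of $m$-level quantizers whose entries are continuous and strictly positive functions of the reward. We take $\mathcal Q$ to be uniformly dense among the quantizers with continuous entries. For an arm $x$, define the compact set
$$\mathcal A(x)=\{Q\in\mathcal P:\ \mu(j,Q)\ge\mu(x,Q)\text{ for some }j\ne x\}.$$

**Experiments.** An *experiment for arm $x$* consists of two things:

- a finite list of pairs $(x_i,q_i)\in X\times\mathcal Q$ to be played;
- a positive, rational-valued function $\Phi$ of the outputs, with $\mathbb E_Q\Phi\le1$ for all $Q\in\mathcal A(x)$.

Under $P$, its *cost* is $\sum_i\Delta(x_i,P)$ and its *gain* is $\mathbb E_P\log\Phi$.

**Lemma 3 (Cheap Experiments).** *If $P$ is regular and $c>C_m(P)$, then some experiment for the optimal arm has positive gain and costs at most $c$ times its gain.*

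There are countably many experiments, and we enumerate them. An experiment is *available in epoch $\ell$* if its index, its length and $\max|\log\Phi|$ are all at most $\log\ell$.

**Algorithm 1.** Set $\mathrm{Ev}(x)=0$ for every arm. In epochs $\ell=2,3,\dots$, do the following.

- **Estimation.** Pull each arm $\lceil\sqrt\ell\rceil$ times with the coin, and run each available experiment $\lceil\sqrt\ell\rceil$ times. From these observations alone, compute an empirically best arm $\hat x$ and the empirical costs and gains.
- **Exploration.** Consider the available experiments for $\hat x$ with empirical gain $\hat g\ge1/\log\ell$. If there are any, select one with the least ratio of empirical cost to $\hat g$. Run it $n_\ell=\lceil2\ell(1+\ell^{-1/10})/\hat g\rceil$ more times, and add these $n_\ell$ values of $\log\Phi$ to $\mathrm{Ev}(\hat x)$.
- **Exploitation.** If $\mathrm{Ev}(\hat x)\ge\ell^2$, pull $\hat x$ for $\lceil e^{\ell^2}\rceil$ rounds. Otherwise, spend these rounds on a fresh copy of UCB1 (Auer et al. 2002) that observes coins.

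**Theorem 4 (Regret Bound of Algorithm 1).** *Algorithm 1 is a uniformly good $m$-level policy. At every regular $P$, it satisfies $\lim_{T\to\infty}\mathrm{Reg}(T,P)/\log T=C_m(P)$.*

Lemma 3 and Theorem 4 are proved in Appendix C. We can now answer the question of the introduction.

**Corollary 1 (Number of Reward Levels).** *Fix $\epsilon>0$.*

1. *If $m<(1+1/\epsilon)^{K-1}$, there are a convex structure with $K$ arms and a regular $P$ at which every uniformly good $m$-level policy has $\liminf_T\mathrm{Reg}(T,P)/\log T>(1+\epsilon)C(P)$.*
2. *For every $t>0$ there is $t'>0$ such that, if $m\ge(1+1/\epsilon)^{(1+t)K}$, then Algorithm 1 has $\lim_T\mathrm{Reg}(T,P)/\log T\le(1+\epsilon)C(P)$ on every convex structure with $K$ arms, at every regular $P$ with $k=0$ or $h(P)\le e^{t'K}$.*

To see this, note that $1/(1-\rho)>1+\epsilon$ exactly when $\rho>(1+1/\epsilon)^{-1}$. The first part then follows from Proposition 1 and Theorem 1, and the second from Theorems 3 and 4. In both cases we apply the theorem with a sufficiently small accuracy $\epsilon'$. In the second part we take $t'=\log(1+1/\epsilon)/c(\epsilon')$.

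**Remark 1 (Unlimited Levels).** The proof of Theorem 4 also applies when the enumeration contains the experiments for all $m$. The regret constant is then at most $\inf_mC_m(P)$, which is at most $C(P)$ by Theorem 3. Thus the Graves–Lai constant is attainable at all regular instances of every weakly closed convex structure on $[0,1]$.

## 7. Concluding Remarks

For convex structures, the reward set can be made finite at an arbitrarily small cost in asymptotic regret. In the worst case, however, the number of levels is exponential in the number of arms, and we have identified the exact trade-off.

Our results have two limits. First, the upper bound leaves open the exact price for very small $m$, where it also depends on the gaps and margins of the instance. Second, Algorithm 1 shows what is statistically possible and is not computationally efficient. Our lower bound does not exclude efficient policies that use the real-valued rewards directly, for example through the functions that define the constraints. It shows that a general efficient extension of DUSA cannot come from discretization alone.

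## Appendix A. Proofs of the Lower Bounds

We write $\mathrm{MI}$ for mutual information and $\mathrm{Ent}$ for differential entropy. We use standard facts from Cover and Thomas (2006). In particular, if $\xi_1,\dots,\xi_k$ are independent and $O$ takes $m$ values, then
$$\sum_j\mathrm{MI}(\xi_j;O)\le\mathrm{MI}(\xi_1,\dots,\xi_k;O)\le\log m.\tag{3}$$
For $a>0$ we also put
$$Z(a)=\int_0^\infty e^{-a\varphi(v)}\frac{dv}{v}=\Gamma(a)e^aa^{-a}.$$

### A.1. Proof of Proposition 1

Let $(w_j,Q_j)$ be feasible in (2). By the chain rule, the information distance between the laws of the first $T$ rounds under $P$ and under $Q_j$ is
$$I_j=\mathbb E_P\sum_{t\le T}I(q_tP(x_t),q_tQ_j(x_t)).$$
Let $B$ be the event that $x^\star$ is pulled more than $T/2$ times. Arm $x^\star$ is uniquely optimal under $P$ and suboptimal under $Q_j$. Since the policy is uniformly good, $\mathbb P_P(B^c)+\mathbb P_{Q_j}(B)\le T^{-1+o(1)}$.

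By the Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2), the same sum is at least $e^{-I_j}/2$. Hence $I_j\ge(1-o(1))\log T$. Pulls of $x^\star$ contribute nothing to $I_j$, so the constraints of (2) give $\sum_jw_jI_j\le\mathrm{Reg}(T,P)$. ∎

This proof does not use convexity, and it applies to any finite family of deceitful distributions.

### A.2. Proof of Lemma 1

Under $U_j$, digit $j$ equals $i$ with probability $p(i)=((i+1)/n)^n-(i/n)^n$. We have
$$n^{-n}\le p(i)\le((i+1)/n)^{n-1}.\tag{4}$$
Using $n!\le en(n/e)^n$, we obtain
$$I(U,U_j)=\frac1n\sum_i\log\frac1{np(i)}\ge\frac{n-1}n\log\frac{n^n}{n!}-\log n\ge n-2-2\log n .$$

For the second claim, generate the digits as $r_j=\lfloor n\omega_j\rfloor$ with $\omega$ uniform on $(0,1)^k$. Let $O$ be the output of $q$. Reweighting $\omega$ by $L_j=n\omega_j^{n-1}$ turns $U$ into $U_j$. With $y_j=\mathbb E[L_j\mid O]$, this gives
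$$I(qU,qU_j)=-\mathbb E\log y_j=(n-1-\log n)-e_j,\qquad e_j=\mathbb E\,\varphi(L_j/y_j)\ge0.\tag{5}$$

The variable $\log n-\log L_j$ is exponential with mean $n-1$, so $\mathrm{Ent}(\log L_j)=1+\log(n-1)$. Compare the conditional law of $\log L_j$ given $O$ with the probability density $v\mapsto\exp(-a\varphi(e^v/y_j))/Z(a)$. Gibbs' inequality gives
$$\mathrm{Ent}(\log L_j\mid O)\le ae_j+\log Z(a).$$
Put $\rho=m^{-1/k}$ and $\bar e=\frac1k\sum_je_j$. By (3),
$$a\bar e\ \ge\ 1+\log(\rho(n-1))-\log Z(a).$$

If $\rho(n-1)\ge1$, take $a=1/(\rho(n-1))\le1$. The right-hand side becomes $1-\log(aZ(a))$. This is at least $1-a-a\log(1/a)$, because $\Gamma(1+a)\le1$. Therefore
$$\bar e\ge\rho(n-1)-1-\log n.$$
This bound is trivial if $\rho(n-1)<1$. Inserting it in (5) completes the proof. ∎

### A.3. Proof of Theorem 1

**The structure.** Let $k=K-1$ and $X=\{0,\dots,k\}$, and take the reward set of Section 4.1. Put $\kappa=n^{-n}$ and $g_j(r)=U(r)/U_j(r)$. Define
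$$\mathcal P=\Big\{Q:\ \mu(j,Q)-\mu(0,Q)\le\kappa\Big(2-\int g_j\,dQ(1)\Big),\quad j=1,\dots,k\Big\}.\tag{6}$$
By (4), $g_j\le n^{n-1}$. Thus every right-hand side in (6) is at least $-1/n$.

**The instance.** The largest reward is $\bar r=1-n^{-k}$, and $U$ has mean $\bar r/2$. Let $u$ be the mean of $U_1$. Under $U_1$,
$$\mathbb E(n-1-r_1)=\sum_{i=1}^{n-1}(i/n)^n\in[1/4,1].$$
The other digits add at most $1/(2n)$ to $\bar r-u$. Hence $1/(4n)\le\bar r-u\le3/(2n)$.

Let $V$ be the mixture of $U$ and the point mass at $\bar r$ that has mean $u$. Its weight on $U$ is $2(\bar r-u)/\bar r\ge1/(2n)$, so $I(U,V)\le\log(2n)$.

Let $P(0)$ be the mixture of the same two distributions that has mean $u-\kappa$. Let $P(j)=U$ for $j\ge1$. Then arm 0 is optimal, and every other arm has gap
$$\Delta=u-\kappa-\bar r/2\ge1/2-3/n\ge2/5.$$
All arms have full support and all inequalities in (6) are strict. So $P$ is an interior point.

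**The deceitful distributions.** Obtain $Q_1$ from $P$ by giving arm 1 the distribution $U_1$. For $j\ge2$, obtain $Q_j$ from $P$ by giving arm 1 the distribution $U_j$ and arm $j$ the distribution $V$.

At $Q_j$, both sides of constraint $j$ equal $\kappa$. In every other constraint, the left-hand side is at most $-\Delta+1/n<-1/n$, because changing a digit after the first moves the mean by less than $1/n$. Thus $Q_j\in\mathrm{Deceit}(j,P)$. It follows that $P$ is regular and $\gamma\ge n^{-n}$. Also $C(P)>0$, since $I(U,U_1)$ is finite.

**Exact rewards.** Every $Q\in\mathrm{Deceit}(j,P)$ has $\int g_j\,dQ(1)\le2$. The variational formula for $I$ and Lemma 1 give
$$I(U,Q(1))\ge\int\log g_j\,dU-\log\int g_j\,dQ(1)\ge n-3-2\log n .$$
Exploring arm 1 alone therefore shows that $C(P)\le\Delta/(n-3-2\log n)$.

**Quantized rewards.** Let $\rho=m^{-1/k}$. Note that $k(1-\rho)\ge1-\rho^k\ge1/2$. Take
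$$w_j=\frac{\Delta}{k((1-\rho)n+1)}\qquad\text{for all }j.$$
The constraint of (2) for arm 1 holds by Lemma 1. An arm $x\ge2$ is changed only by $Q_x$, and its constraint holds because
$$w_xI(U,V)\le2\Delta\log(2n)/n\le\Delta.$$
Consequently $C_m(P)\ge\Delta/((1-\rho)n+1)\ge\Delta/((1-\rho)(n+2k))$, and
$$\frac{C_m(P)}{C(P)}\ge\frac{n-3-2\log n}{n+2k}\cdot\frac1{1-\rho}.$$
With $n=\lceil(10K/\epsilon)^2\rceil$, the first factor is at least $1-3/\sqrt n\ge1-\epsilon$.

For $\mathfrak R=[0,1]$, extend each $g_j$ to a positive continuous function with the same maximum. Then (6) defines a weakly closed convex set, and both estimates hold unchanged. ∎

### A.4. Proof of Proposition 2

**The structure.** Let $N\ge2$ and $\xi=1/256$. The arms are:

- an arm $0$;
- $N$ hubs $a\in\{1,\dots,N\}$;
- one midpoint $ab$ for each unordered pair of hubs.

Thus $K=1+N(N+1)/2\le N^2$. Join $ab$ to $a$ and to $b$ by edges of length $12\xi=3/64$. Let $d$ be the shortest-path metric, and place arm 0 at distance 1 from all other arms. By the triangle inequality, only the constraints on edges matter.

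The rewards are 1 and $2^N$ distinct points of $[0,\xi]$, labeled by $s\in\{-1,1\}^N$. Write $[f]$ for the distribution with mass $2^{-N}f(s)$ at $s$ and the remaining mass at 1.

**The instance.** Let $P(a)=[\frac12+\frac{s_a}8]$, and let $P(ab)$ be the average of $P(a)$ and $P(b)$. Let $P(0)$ have full support and mean $\frac12+11\xi$.

Two hubs are at total variation distance $16\xi$, so all constraints are strict. The gaps lie in $[10\xi,11\xi]$. Moving all suboptimal arms to the point mass at 1 shows that $\mu_{\max}=1$ for each of them. Hence $P$ is regular and interior.

**Exact rewards.** Suppose that $Q\in\mathcal P$ has every hub within $\xi$ of its distribution under $P$, in total variation. Then every hub has mean at most $\frac12+2\xi$. If $Q(ab)$ has mass $\frac12+t$ at 1, then
$$24\xi\ge\mathrm{TV}(Q(ab),P(a))+\mathrm{TV}(Q(ab),P(b))-2\xi\ge t+16\xi-2\xi .$$
So $t\le10\xi$, and the mean of $Q(ab)$ is at most $\frac12+11\xi$. Such a $Q$ is not deceitful.

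By Pinsker's inequality, taking $\eta=1/(2\xi^2)$ on the hubs is therefore feasible in (1). This gives $C(P)\le11N/(2\xi)$.

**Quantized rewards.** Define $Q_{ab}$ as follows.

- Hubs $a$ and $b$ both receive $[f_{ab}]$, where $f_{ab}=\frac12+\frac{s_a+s_b}8$.
- Arm 0 and the other hubs are unchanged.
- Midpoint $ab$ receives $[\frac{29}{32}f_{ab}]$.
- Every other midpoint receives the average of its two hubs.

Midpoint $ab$ is at distance $12\xi$ from its hubs and has mean at least $\frac12+12\xi$. Any two hubs are at distance at most $\frac1{16}\mathbb E|s_a+s_b-s_c|=24\xi$, where the signs are independent and uniform. Thus $Q_{ab}\in\mathrm{Deceit}(ab,P)$. It has full support, so $C(P)>0$.

Fix a quantizer $q$, and let $O$ be its output on a uniformly random point $s$. Suppose that $|t|\le1/8$ and $f+ts_b\ge1/4$. Bounding $I$ by the $\chi^2$ distance and then using Pinsker's inequality gives
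$$I(q[f],q[f+ts_b])\le4t^2\,\mathbb E\big[\mathbb E[s_b\mid O]^2\big]\le\tfrac18\mathrm{MI}(s_b;O).$$

Now fix a suboptimal arm $x$. Apart from the case $ab=x$, every $Q_{ab}(x)$ that differs from $P(x)$ is a perturbation of this form, and each coordinate of $s$ occurs at most twice. In the case $ab=x$, we have $P(x)\le2Q_{ab}(x)$. By (3),
$$\sum_{ab}I(qP(x),qQ_{ab}(x))\le\tfrac14\log m+\log2\le2\log m .$$
The weights $5\xi/\log m$ on midpoints and zero on hubs are therefore feasible in (2). We conclude that
$$\frac{C_m(P)}{C(P)}\ge\frac{5\xi^2(N-1)}{11\log m}\ge\frac{5\xi^2\sqrt K}{22\log m}.\qquad∎$$

### A.5. Proof of Proposition 3

Use the distributions $U$, $U_j$, $V$ and $P(0)$ of Appendix A.3, now with $N\ge n\log m$ digits. Let $P=(P(0),U,U)$ and $Q_j=(P(0),U_j,V)$. Take $\mathcal P=\{P,Q_2,\dots,Q_N\}$. Only the third arm is deceitful, $P$ is regular, and $\gamma=n^{-n}$. By Lemma 1,
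$$0<C(P)\le\Delta/(n-2-2\log n).$$

Give each $Q_j$ the weight $\Delta/(N\log(2n))$. On the second arm, Lemma 1 gives $\sum_jI(qU,qU_j)\le n\log m+N\le2N$. On the third arm, the corresponding sum is at most $N\log(2n)$. So the weighted information of any pull is at most its regret.

The argument of Appendix A.1 now gives $\liminf_T\mathrm{Reg}(T,P)/\log T\ge\Delta/(2\log(2n))$. It remains to take $n$ large, depending only on $A$. ∎

## Appendix B. Proofs of the Upper Bound on the Price

### B.1. Proof of Lemma 2

**Gamma distributions.** Let $\mathcal G_a$ be the distribution with density $e^{-a\varphi(v)}/(vZ(a))$. It is the gamma distribution with mean 1 and variance $1/a$. For $G\sim\mathcal G_a$, the classical bounds on the digamma function $\psi$ give
$$\mathbb E\varphi(G)=-(\log Z)'(a)=\log a-\psi(a)\le\frac1a,\qquad \mathrm{Var}\,\varphi(G)=(\log Z)''(a)=\psi'(a)-\frac1a\le\frac1{a^2}.\tag{7}$$
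The first bound shows that $aZ(a)$ is nondecreasing. The second controls the Bregman divergence of $\log Z$, which is the information distance within this exponential family. Hence
$$\frac{Z(a)}{Z(\rho a)}\ge\rho,\qquad I(\mathcal G_a,\mathcal G_{a'})\le\frac{(a-a')^2}{2\min(a,a')^2}.\tag{8}$$

**A change of measure.** By rescaling the weights, we may assume $s=1$. For $\beta>0$, put $\alpha_j=\beta w_j$ and $a_j=\alpha_j/(1-\rho)$. Let $\nu_\beta$ be the law of a vector $Y$ with independent coordinates such that
$$\rho Y_j\sim\mathrm{Beta}(\rho a_j,\alpha_j).$$
This law does not depend on $L$.

Now fix $L$ with $S=D(L,\mathbf 1)\le1$. Let $W_\beta$ be the law of $Y$ when
$$Y_j=L_j/R_j,\qquad R_j=\rho L_j+(1-\rho)G_j,\qquad G_j\sim\mathcal G_{\alpha_j}\text{ independent}.$$
Put $H=D(L,Y)=\sum_jw_j\varphi(R_j)$.

Consider one coordinate, drop its index, and let $B=\rho Y=\rho L/R\in(0,1)$. Under $W_\beta$, the variable $\alpha G=a\rho L(1-B)/B$ is standard gamma with shape $\alpha$. The densities of $B$ under $\nu_\beta$ and under $W_\beta$ are therefore
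$$\frac{\Gamma(a)\,B^{\rho a-1}(1-B)^{\alpha-1}}{\Gamma(\rho a)\Gamma(\alpha)}\qquad\text{and}\qquad\frac{(a\rho L)^\alpha B^{-\alpha-1}(1-B)^{\alpha-1}e^{-a(R-\rho L)}}{\Gamma(\alpha)} .$$
Their ratio is
$$\frac{\Gamma(a)}{\Gamma(\rho a)}B^a(a\rho L)^{-\alpha}e^{a(R-\rho L)}=\frac{Z(a)}{Z(\rho a)}\,e^{a(\varphi(R)-\rho\varphi(L))}.$$
Multiplying over the coordinates and using (8), we find
$$\frac{d\nu_\beta}{dW_\beta}\ge\rho^k\exp\Big(\frac{\beta(H-\rho S)}{1-\rho}\Big).\tag{9}$$

**The moments of $H$ under $W_\beta$.** By convexity, $\varphi(R_j)\le\rho\varphi(L_j)+(1-\rho)\varphi(G_j)$. With (7), this gives
$$\mathbb E_\beta H\le\rho S+k/\beta.\tag{10}$$
By dominated convergence, $\mathbb E_\beta H$ is continuous in $\beta$.

For the variance, consider one coordinate again. Put $v=\rho L+1-\rho$ and $\lambda=(1-\rho)/v\le\min(1,1/v)$. Then $R=v(1+\lambda(G-1))$, and
$$\varphi(R)-\varphi(v)=\lambda(v-1)(G-1)+\varphi(1+\lambda(G-1)).$$
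By convexity, the last term lies between 0 and $\varphi(G)$. Between 1 and $v$ we have $\varphi''\ge\lambda^2$, so $\lambda^2(v-1)^2\le2\varphi(v)\le2\varphi(L)$. Using (7), we get
$$\mathrm{Var}\,\varphi(R)\le4\varphi(L)/\alpha+4/\alpha^2.$$
Summing over the coordinates gives $\mathrm{Var}_\beta H\le4/\beta+4k/\beta^2$.

For $\beta\ge\beta_0:=64\sqrt k/\delta^2$, this variance is at most $\delta^2/8$. Chebyshev's inequality then yields
$$W_\beta\big(|H-\mathbb E_\beta H|\le\delta/2\big)\ge1/2.\tag{11}$$

**The choice of $\beta$.** Consider the grid of points $\beta_0(1+1/(2\sqrt k))^i$, $i\ge0$, that lie in $[\beta_0,\beta_0\sqrt k]$. It has at most $1+\frac32\sqrt k\log k\le3k$ points. Let $\nu$ be the average of $\nu_\beta$ over this grid. We distinguish two cases.

*Case 1: $\mathbb E_{\beta_0}H\le\rho S+\delta/2$.* We have $H-\rho S\ge-1$. By (9) and (11),
$$\nu_{\beta_0}(H\le\rho S+\delta)\ge\tfrac12\rho^ke^{-\beta_0/(1-\rho)}.$$

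*Case 2: $\mathbb E_{\beta_0}H>\rho S+\delta/2$.* By (10), the mean is below $\rho S+\delta/2$ at $\beta_0\sqrt k$. So it equals $\rho S+\delta/2$ at some intermediate $\beta$. By (11), the event $\{\rho S\le H\le\rho S+\delta\}$ has probability at least $1/2$ under $W_\beta$.

Let $\beta'$ be the largest grid point not exceeding $\beta$. By (8), $I(W_\beta,W_{\beta'})\le1/8$. By Pinsker's inequality, the event has probability at least $1/4$ under $W_{\beta'}$. On this event the exponent in (9) is nonnegative. Hence
$$\nu_{\beta'}(H\le\rho S+\delta)\ge\rho^k/4.$$

In both cases, $\nu(H\le\rho S+\delta)\ge\rho^ke^{-\beta_0/(1-\rho)}/(12k)$. The lemma follows because $12k\le e^{3\sqrt k}$. ∎

### B.2. Proof of Theorem 2

**Step 1: A partition for given $\rho$ and $\delta$.** Let $p$ be the lower bound in Lemma 2. Put $\bar I=\sum_jw_jI(M,M_j)$ and $J=5\log(8\Lambda/\tau)$. We claim that some partition $q$ with at most $J(4+\log(1/\delta))/p$ cells satisfies
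$$\sum_jw_jI(qM,qM_j)\ge(1-\rho-3\delta)\bar I-\tau\sum_jw_j.\tag{12}$$

We may discard zero weights and assume $\sum_jw_j=1$. Let $L_j\in[e^{-\Lambda},\infty)$ be the density of the absolutely continuous part of $M_j$ with respect to $M$. Let $N_0$ be an $M$-null set that carries all singular parts. Put $S=D(L,\mathbf 1)$. Since $\int L_j\,dM\le1$, we have $\int S\,dM\le\bar I\le\Lambda$.

For any partition $q$, the difference $\bar I-\sum_jw_jI(qM,qM_j)$ is the sum, over cells $A$ with $M(A)>0$, of
$$\mathrm{loss}(A)=\sum_jw_j\Big(M(A)\log\frac{M_j(A)}{M(A)}-\int_A\log L_j\,dM\Big).$$
If $A$ is disjoint from $N_0$, the inequality $\log v\le\log y_j+v/y_j-1$ gives
$$\mathrm{loss}(A)\le\int_AD(L,y)\,dM\qquad\text{for every }y\in(0,\infty)^k.\tag{13}$$

The first cell is $F=N_0\cup\{S>16\Lambda^2/\tau^2\}$. By Markov's inequality, $\pi=M(F)\le\tau^2/(16\Lambda)$. So
$$\mathrm{loss}(F)\le\pi\log(1/\pi)+\pi\Lambda\le\sqrt\pi+\pi\Lambda\le\tau/2.$$
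The second cell is $\{S\le\tau/2\}\setminus F$. By (13) with $y=\mathbf 1$, it also loses at most $\tau/2$.

The remaining points lie in at most $J$ shells $\{s/2<S\le s\}$, with $s=\tau,2\tau,4\tau,\dots$. For each shell, form a codebook from the point $\mathbf 1$ and $\lceil\log(1/\delta)/p\rceil$ independent draws from the measure $\nu$ of Lemma 2.

At a fixed point of the shell, the minimum of $D(L,y)$ over the codebook is always at most $S$. With probability at least $1-\delta$, it is at most $\rho S+\delta s\le(\rho+2\delta)S$. Its expectation is thus at most $(\rho+3\delta)S$.

Fix a codebook for which the integral of this minimum over the shell is at most its expected value. Split the shell according to the minimizing codeword. Summing (13) over these cells proves (12). The number of cells is at most $2+J(2+\log(1/\delta)/p)$, which is within the claimed bound.

**Step 2: The parameters.** Put $b=\log m$ and $\zeta=\epsilon/3$. Let
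$$k'=\min(k,\lceil b/\zeta\rceil),\qquad\rho=e^{-(1-\zeta)b/k'},\qquad\delta=\zeta^2/24.$$
Apply Step 1 to the $k'$ indices with the largest values of $w_jI(M,M_j)$. They carry at least a fraction $k'/k$ of $\bar I$. The other indices contribute nonnegative terms.

Since $k'\le2b/\zeta$, we have $1-\rho\ge\zeta/8$, and so $3\delta\le\zeta(1-\rho)$. The number of cells is at most $Jm^{1-\zeta}e^{c_1\sqrt b}$, where $c_1$ depends only on $\epsilon$. This is at most $m$ when $b\ge c_0\log\log(8\Lambda/\tau)$ and $c_0=c_0(\epsilon)$ is large enough.

By concavity of $t\mapsto1-e^{-t}$, the coefficient of $\bar I$ is at least
$$\frac{k'}k(1-\zeta)(1-\rho)\ge(1-\zeta)^2\,\frac{k'}k\,(1-e^{-b/k'}).$$
If $k'=k$, we are done. Otherwise $b/k'\le\zeta$, and the right-hand side is at least
$$(1-\zeta)^3b/k\ge(1-\epsilon)(1-m^{-1/k}).\qquad∎$$

### B.3. Proof of Theorem 3

For $j\in X_d$, let $Q_j^{\max}$ attain $\mu_{\max}(j,P)$, and put
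$$\bar Q_j=(1-\gamma/2)Q_j^{\max}+(\gamma/2)P.$$
Then $\bar Q_j\in\mathrm{Deceit}(j,P)$, and $\bar Q_j(x)\ge(\gamma/2)P(x)$ for every arm $x$. By convexity of $I$, every mixture $Q^\theta=(1-\theta)Q+\theta\bar Q_j$ satisfies
$$I(qP(x),qQ^\theta(x))\le I(qP(x),qQ(x))+\theta\log(2/\gamma)\qquad\text{for all }x\text{ and }q.\tag{14}$$

Let $(w_j,Q_j)$ be feasible in (2). Using the coin on arm $j$, Pinsker's inequality gives $2w_j\Delta(j,P)^2\le\Delta(j,P)$. Hence $\sum_jw_j\le k/(2\Delta)$. Put
$$\epsilon'=\epsilon/3,\qquad\tau=\epsilon'\Delta^2/k,\qquad\theta=\tau/\log(4/\gamma),\qquad\Lambda=\log\frac2{\theta\gamma}.$$
The mixtures $Q_j^\theta$ are deceitful and satisfy $Q_j^\theta(x)\ge e^{-\Lambda}P(x)$.

Since $1\le\Lambda\le3\log(4/\gamma)/\tau$, we have $\log(8\Lambda/\tau)\le4h(P)+2\log(1/\epsilon)$. Also $h(P)\ge3$. So if $c(\epsilon)$ is large enough, Theorem 2 applies with accuracy $\epsilon'$ to each suboptimal arm $x$. Combining it with (14) and the constraints of (2) gives
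$$(1-\epsilon')(1-m^{-1/k})\sum_jw_jI(P(x),Q_j^\theta(x))\le\Delta(x,P)+2\tau\sum_jw_j\le(1+\epsilon')\Delta(x,P).$$

Take any $\eta$ that is feasible in (1). Multiply the last inequality by $\eta(x)$ and sum over $x$. Since each $Q_j^\theta$ is deceitful,
$$(1-\epsilon')(1-m^{-1/k})\sum_jw_j\le(1+\epsilon')\sum_x\eta(x)\Delta(x,P).$$
Optimizing both sides and using $(1+\epsilon')/(1-\epsilon')\le1+\epsilon$ proves the theorem. ∎

## Appendix C. Regret Bound of Algorithm 1

### C.1. Proof of Lemma 3

We use two properties of $\mathcal Q$. First, it separates distributions: if $M\ne M'$, then $qM\ne qM'$ for some $q\in\mathcal Q$. Second, given finitely many distributions $M_i$ and any $m$-level quantizer $q$, there are $q_n\in\mathcal Q$ with $q_nM_i\to qM_i$ for all $i$. To see this, approximate $q$ by continuous functions in $L^1(\sum_iM_i)$ and project onto the simplex. Since $I$ is lower semicontinuous, an upper bound on a weighted sum of information distances that holds on $\mathcal Q$ then holds for every $m$-level quantizer.

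Fix $c'\in(C_m(P),c)$. For finitely supported $\eta\ge0$ on $X\times\mathcal Q$, the function
$$F_\eta(Q)=\sum_{x,q}\eta(x,q)I(qP(x),qQ(x))$$
is continuous in $Q$. For $j\ne x^\star$, let
$$\mathcal D_j=\{Q\in\mathcal P:\ Q(x^\star)=P(x^\star),\ \mu(j,Q)\ge\mu^\star(P)\}.$$
This set is convex and compact. By regularity, it is nonempty only for $j\in X_d$.

**Step 1: The suboptimal arms.** We find $\eta$ with $\sum_{x,q}\eta(x,q)\Delta(x,P)\le c'$ and $F_\eta\ge1$ on every $\mathcal D_j$. If $k=0$, take $\eta=0$.

Otherwise, let $\mathcal Z$ be the set of tuples $(\lambda_j,\lambda_jQ_j)_{j\in X_d}$, where $\lambda$ is a probability vector and $Q_j\in\mathcal D_j$. This set is convex and compact. For $x\ne x^\star$ and $q\in\mathcal Q$, define on $\mathcal Z$ the function
$$\Psi_{x,q}=\frac1{\Delta(x,P)}\sum_j\lambda_jI(qP(x),qQ_j(x)).$$
It is convex, being a sum of perspectives of convex functions. It is continuous, because the entries of $q$ are continuous and bounded away from zero.

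Suppose that at some point of $\mathcal Z$ all $\Psi_{x,q}$ are at most $1/c'$. The same then holds for every $m$-level quantizer. For $\theta\in(0,1)$, the mixtures $Q_j^\theta$ are deceitful. By (14), they are feasible in (2) with the weights
$$w_j=\lambda_j\big/\big(1/c'+\theta\log(2/\gamma)/\Delta\big).$$
Letting $\theta\to0$ gives $C_m(P)\ge c'$, a contradiction.

By compactness, finitely many of the $\Psi_{x,q}$ have a maximum that exceeds $1/c'$ everywhere on $\mathcal Z$. By the minimax theorem, some convex combination $\sum p_{x,q}\Psi_{x,q}$ is at least $1/c'$ on $\mathcal Z$. We take $\eta(x,q)=c'p_{x,q}/\Delta(x,P)$.

**Step 2: The optimal arm.** Choose $\sigma\in(0,1/2)$ with $c'/(1-2\sigma)<c$. The set $\{Q\in\mathcal A(x^\star):F_\eta(Q)\le1-\sigma\}$ is compact. By Step 1, each of its points has $Q(x^\star)\ne P(x^\star)$.

Hence there are finitely many $q\in\mathcal Q$ for which $\sum_qI(qP(x^\star),qQ(x^\star))$ is bounded away from zero on this set. Give the corresponding pairs $(x^\star,q)$ a large weight. This adds no cost, and it ensures that $F_\eta\ge1-\sigma$ on all of $\mathcal A(x^\star)$.

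**Step 3: The experiment.** Play each pair $(x,q)$ in the support of $\eta$ exactly $\lceil n\eta(x,q)\rceil$ times. Let $B$ be the event that, for every such pair, the empirical distribution of the outputs is within $n^{-1/3}$ of $qP(x)$. Then $\mathbb P_P(B)\to1$ as $n\to\infty$.

The entries of $qQ(x)$ are bounded away from zero uniformly in $Q$. The method of types therefore gives
$$\mathbb P_Q(B)\le\exp(-nF_\eta(Q)+o(n))\le\exp(-n(1-\sigma)+o(n)),$$
uniformly over $Q\in\mathcal A(x^\star)$. For large $n$, the function
$$\Phi=\tfrac12\big(1+\lfloor e^{n(1-2\sigma)}\rfloor\mathbf 1_B\big)$$
thus defines an experiment for $x^\star$. Its gain is at least $n(1-2\sigma)-o(n)$, and its cost is at most $nc'+O(1)$. ∎

### C.2. Proof of Theorem 4

If round $T$ lies in epoch $\ell\ge3$, then $\log T\ge(\ell-1)^2$. It therefore suffices to bound the regret up to the end of epoch $\ell$.

**All instances.** If arm $x$ is suboptimal under $P$, then $P\in\mathcal A(x)$. So $e^{\mathrm{Ev}(x)}$ is a nonnegative supermartingale across epochs, starting at 1. By Markov's inequality, $x$ passes the test of epoch $\ell$ with probability at most $e^{-\ell^2}$. Exploiting an arm that has passed the test thus costs at most $2K$ per epoch in expectation.

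Estimation takes $O(\sqrt\ell\log^2\ell)$ rounds, and exploration takes $O(\ell\log^2\ell)$ rounds. UCB1 has logarithmic regret on every fixed instance, so it costs $O(\ell^2)$ in epoch $\ell$. Hence $\mathrm{Reg}(T,P)=O(\log^{3/2}T)$ for every $P\in\mathcal P$, and the policy is uniformly good.

**Good epochs.** Let $P$ be regular, let $c>C_m(P)$, and fix an experiment as in Lemma 3. Call epoch $\ell$ *good* if two conditions hold:

- all estimated means and gains are within $\ell^{-1/5}$ of their true values;
- if an experiment is selected, the average of $\log\Phi$ during exploration is within $\ell^{-1/5}$ of its gain.

Each of these averages uses at least $\sqrt\ell$ fresh samples of size $O(\log\ell)$. By Hoeffding's inequality, a large epoch $\ell$ fails to be good with probability at most $\exp(-\ell^{1/20})$.

In a good epoch with $\ell$ large, we have $\hat x=x^\star$, and the fixed experiment is among the candidates. All estimated costs are accurate to within $2\ell^{-1/5}\log\ell$. The selected experiment therefore has true cost at most $(c+o(1))\hat g$. So exploration costs at most $2\ell(c+o(1))$. It also raises $\mathrm{Ev}(x^\star)$ by at least
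$$n_\ell(\hat g-2\ell^{-1/5})\ge2\ell(1+\ell^{-1/10})(1-2\ell^{-1/5}\log\ell)\ge2\ell+\ell^{9/10}.$$

**The fallback.** In any epoch $i$, the value $\mathrm{Ev}(x^\star)$ falls by at most $O(i\log^2i)$. Suppose that $\ell$ is large and that all epochs in $[\sqrt\ell,\ell]$ are good. Then, at the test of epoch $\ell$,
$$\mathrm{Ev}(x^\star)\ge\sum_{\sqrt\ell\le i\le\ell}(2i+i^{9/10})-O(\ell\log^2\ell)\ge\ell^2.$$
So UCB1 is used in epoch $\ell$ with probability at most $\ell\exp(-\ell^{1/40})$. Its total expected regret is finite. The same holds for exploration in epochs that are not good.

Altogether, the regret up to the end of epoch $\ell$ is at most
$$\sum_{i\le\ell}2i(c+o(1))+o(\ell^2)=(c+o(1))\ell^2.$$
Letting $c$ decrease to $C_m(P)$ and applying Proposition 1 completes the proof. ∎
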